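# The Price of Speckle Averaging in Coherent 3D Lidar Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based lidar algorithms such as CLAMP keep the complex field of every look, whereas conventional processing keeps only the speckle average. We determine, up to absolute constants, how much any algorithm can gain from the complex fields in telling two scenes apart. We assume fully developed speckle, no phase errors, a circular pupil at least 15 pixels wide, at least 21 frames, zero-padding factor two, reflectivities in $[0,1]$, and noise variance $\sigma^2\le1$.

In the worst case, the best test based on the speckle average needs $\Theta(\sigma^{-4})$ times as many looks as the best test based on the fields. The lower bound comes from a finite-sample inequality for a faint target inside a layered scattering volume. We also show that the loss begins at exactly four looks. The average of at most three looks is a sufficient statistic. In contrast, in a low-noise, faint-target limit, there is a target that the three-look average detects with vanishing error and that the four-look average detects no better than chance.

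## I. Introduction

A multi-look coherent lidar records several independent speckled fields from one scene. The usual way to combine them is to back-project each field and average the intensities. This speckle average is cheap to form and can be passed to any deblurring or denoising method, but it discards the phases.

Model-based methods instead fit the reflectivity to the fields. Pellizzari et al. [2] made this tractable by treating the forward operator as unitary. The CLAMP algorithm of Allen, Rabb, Buzzard and Bouman [1] includes the aperture in a 3D reconstruction, and Chen, Maleki and Jalali [3] optimize the exact aperture likelihood in 2D. Both report gains over aperture-free processing. However, experiments cannot show whether better processing of the speckle average would achieve the same gains. The error bounds and minimax rates in [4], [5] concern the full data, so they do not settle this either.

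Time-series analysis has a related question, because the speckle average is an averaged periodogram. Sample covariances can be asymptotically inefficient [6], [7], and leakage degrades untapered periodogram estimators when the spectrum has a large dynamic range [8]. These results concern one long record. They do not give a bound for every procedure at a finite number of looks.

Phase retrieval points in the opposite direction. In two or more dimensions, one oversampled intensity generically determines its field up to trivial ambiguities [9], [10]. For an incoherent sum, the constraint counts and simulations in [11], [12] suggest that a few 3D fields can be separated. Algebraically, $L$ looks give a sum of $2L$ squares. For polynomials of bounded total degree in three variables, Ottaviani and Turatti [13] prove generic uniqueness for up to four squares, and verify longer sums by computer in bounded degree. Three looks require six squares, with the support of a lidar aperture.

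In this paper, we bound the advantage that CLAMP, or any successor, can have over optimal processing of the speckle average. Under the model of Section II, our contributions are:

- A finite-sample lower bound on the error of every test that uses the speckle average to find a faint target in a layered volume;
- A matching upper bound, showing that averaging costs a factor $\Theta(\sigma^{-4})$ in looks for the worst pair of scenes, uniformly in the aperture size;
- A proof that averaging three looks loses nothing, and an example in which averaging four looks asymptotically loses all evidence of a target.

## II. Background

### A. Forward Model

We use the model of [1] with zero-padding factor $q=2$. The pupil window has side $N\ge15$, and there are $M\ge21$ frames. Let $D\subset\{0,\dots,N-1\}^2$ consist of the lattice points within distance $N/2$ of the window center. The aperture is
$$\Omega=D\times\{0,\dots,M-1\}.$$
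The image grid has size $2N\times2N\times2M$, with $n=8N^2M$ voxels. For a voxel $x=(x_1,x_2,z)$, put $\theta_x=\pi(x_1/N,x_2/N,z/M)$.

Let $A$ be the orthonormal 3D DFT restricted to $\Omega$. Samples outside $\Omega$ do not depend on the scene, and we omit them. Given a reflectivity $r\ge0$, the looks are independent and
$$y_\ell\sim\mathrm{CN}(0,\Sigma_r),\qquad \Sigma_r=A\,\mathrm{diag}(r)A^H+\sigma^2I,$$
where $0<\sigma\le1$ is known. Since $AA^H=I$, we have $\sigma^2I\preceq\Sigma_r\preceq2I$ for $r\in[0,1]^n$. The speckle average is
$$s=\frac1L\sum_{\ell=1}^L|A^Hy_\ell|^2.$$
Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### B. Real Form of the Data

We use the standard reduction of centro-Hermitian matrices to real ones. Let $\omega_*=(N-1,N-1,M-1)$ and $V=\mathbb C^\Omega$. The vectors satisfying $f(\omega)=\overline{f(\omega_*-\omega)}$ form a real Euclidean space $V_{\mathbb R}$, and $V=V_{\mathbb R}\oplus iV_{\mathbb R}$. Up to a phase, column $x$ of $A$ is
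$$b_x(\omega)=n^{-1/2}e^{-i(\omega-\omega_*/2)\cdot\theta_x},$$
which lies in $V_{\mathbb R}$. Hence $\Sigma_r$ is real in an orthonormal basis of $V_{\mathbb R}$. Transposes of vectors in $V_{\mathbb R}$ refer to such a basis.

Write $y_\ell=(f_{2\ell-1}+if_{2\ell})/\sqrt2$. The $f_i\in V_{\mathbb R}$ are independent with law $\mathrm N(0,\Sigma_r)$. The likelihood depends only on
$$\Gamma=\sum_{i=1}^{2L}f_if_i^T,\qquad\text{and}\qquad s_x=\frac{b_x^T\Gamma b_x}{2L}.$$

The points of $\Omega-\Omega$ are distinct modulo the grid size. The matrices $b_xb_x^T$ therefore span the space $\mathcal T$ of Hermitian Toeplitz matrices on $\Omega$, whose dimension is $d=|\Omega-\Omega|\le n$. So observing $s$ is equivalent to observing $\Pi\Gamma$, where $\Pi$ is the Frobenius-orthogonal projection onto $\mathcal T$.

We also identify $f\in V$ with the polynomial $\sum_\omega f(\omega)X^\omega$, and set $\Phi(f_1,\dots,f_k)=\sum_if_i^2$. Then
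$$2Ln\,s_x=e^{-i\omega_*\cdot\theta_x}\,\Phi(f_1,\dots,f_{2L})(e^{i\theta_x}).$$
In each variable, the degree of this polynomial is below the grid size. Thus $s$ is also equivalent to $\Phi(f_1,\dots,f_{2L})$.

## III. Speckle Averaging Theory

We compare the two kinds of data by their ability to separate two scenes.

**Definition 1 (Price of averaging).** For scenes $r_0,r_1$, let $d_L^{\rm raw}$ be the total variation distance between the two laws of $(y_1,\dots,y_L)$. Let $d_L^{\rm avg}$ be the corresponding distance for $s$. Let $L_{\rm raw}$ and $L_{\rm avg}$ be the least $L$ for which these distances reach $1/2$. The *price of averaging* is
$$\mathcal P(\sigma)=\sup\{L_{\rm avg}/L_{\rm raw}:\ r_0,r_1\in[0,1]^n,\ L_{\rm raw}<\infty\}.$$

One minus the total variation distance is the smallest possible sum of the false-alarm and miss probabilities. An upper bound on $d_L^{\rm avg}$ therefore applies to every algorithm whose input is $s$, even one that knows both scenes.

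Our examples use a layered background $r^\circ$, equal to one on the depth planes
$$z\in\big(\{\text{even indices}\}\setminus\{-2,0,2\}\big)\cup\{-1,1\}\pmod{2M}$$
and zero elsewhere. This background leaves certain field modes dark, and a target at depth zero excites them. In the speckle average, fluctuations of the bright modes can imitate that excitation. We write $\mathbf 1_x$ for the indicator of voxel $x$.

**Theorem 1 (Hidden target).** *Let $0<\varepsilon\le1$, $L\ge1$ and $r_1=r_0+\varepsilon\mathbf 1_x$.*

*(i) If $r^\circ\le r_0\le1$, then for every voxel $x$,*
$$d_L^{\rm avg}\le C\big(\sqrt\varepsilon+\varepsilon\sqrt L\big)+n\exp\Big(-\frac{cL}{\sqrt N\log M}\Big).$$

*(ii) If $r_0=r^\circ$ and $x$ has depth zero, then*
$$d_L^{\rm raw}\ge1-C\sigma(\varepsilon^2L)^{-1/4}.$$

*Proof.* See Appendix A. ∎

For example, let $\sigma$ be small and let $\varepsilon$ be a large constant multiple of $\sigma^2$. One complex look then detects the target reliably. No processing of the speckle average does so when
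$$C\sqrt N\log M\log n\le L\le c\sigma^{-4}.$$
The next theorem shows that the factor $\sigma^{-4}$ cannot be increased.

**Theorem 2 (Sharp price).** *For all $N\ge15$, $M\ge21$ and $0<\sigma\le1$,*
$$c\sigma^{-4}\le\mathcal P(\sigma)\le65\sigma^{-4}.$$

*Proof.* See Appendix B. ∎

Theorem 1(i) is uninformative for very few looks. Some restriction of this kind is necessary, and for a fixed aperture we can find exactly where the loss begins.

**Theorem 3 (Onset at four looks).** *Fix $N\ge15$ and $M\ge21$.*

*(i) If $L\le3$, then $s$ is a sufficient statistic for $r$. Consequently, every estimator based on the complex looks has the same law, under every scene, as some randomized estimator based on $s$.*

*(ii) There are a binary scene $r_0\ge r^\circ$ and a voxel $x$ with $r_0(x)=0$ that have the following property. Put $r_1=r_0+\varepsilon\mathbf 1_x$. If $\varepsilon\to0$, $\sigma^2/\varepsilon\to0$, and $L_{\max}\ge4$ satisfies $\varepsilon^2L_{\max}\to0$, then*
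$$\min_{1\le L\le3}d_L^{\rm avg}\to1,\qquad \max_{4\le L\le L_{\max}}d_L^{\rm avg}\to0.$$

*Proof.* See Appendices C and D. ∎

## IV. Consequences for CLAMP

### A. Value of the Aperture Model

The ablation in [1] replaces the aperture by the all-ones mask. For data set to zero outside $\Omega$, the negative log-likelihood then becomes, up to a constant,
$$L\sum_x\Big(\log(r_x+\sigma^2)+\frac{s_x}{r_x+\sigma^2}\Big).$$
This depends on the data only through $s$. Theorem 1 therefore limits every method that uses the data only through this likelihood, whatever its prior. Conversely, Theorem 2 shows that no refinement of CLAMP can save more than a factor $65\sigma^{-4}$ in looks over the best use of $s$ in a two-scene test.

### B. Number of Looks

The window sizes and frame counts reported in [1] meet our size assumptions, and its experiments use nine looks. By Theorem 3, their single average is not a sufficient statistic for small $\sigma$, but three averages of three looks each are. With at most three looks, no reconstruction method has smaller risk, under any loss, than suitable post-processing of $s$.

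For the scene in Theorem 3(ii), detection from $s$ is not monotone in $L$:

| Looks | Optimal sum of error probabilities |
|---|---|
| $L\le3$ | tends to $0$ |
| $4\le L\ll\varepsilon^{-2}$ | tends to $1$ |
| $L\gg\varepsilon^{-2}$ | tends to $0$, by (3) below |

## V. Conclusion

For the aberration-free model of Section II, speckle averaging costs a worst-case factor $\Theta(\sigma^{-4})$ in looks, and information is first lost at four looks.

These results have limits. The hard scenes are scattering volumes, and we do not determine the price for opaque surfaces. We have not computed the constants in Theorem 1, so we make no numerical claim at the noise levels of [1]. Theorem 3(i) concerns the exact value of $s$ and does not supply a fast or stable decoder.

## Appendix A: Proof of Theorem 1

We first show that the background makes $\Pi\Gamma$ fluctuate in every direction of $\mathcal T$. We then show that these fluctuations conceal small shifts.

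**Lemma 1.** *There is an absolute $\gamma\in(0,1]$ such that, whenever $r\ge r^\circ$,*
$$\|\Sigma_r^{1/2}B\Sigma_r^{1/2}\|_F\ge\gamma\|B\|_F\qquad\text{for all }B\in\mathcal T.$$

*Proof.* Put $\eta=\pi/M$ and
$$u(\theta)=M^{-1/2}\big(e^{-i(t-(M-1)/2)\theta}\big)_{t=0}^{M-1}.$$
Summing over each bright plane gives
$$\Sigma_{r^\circ}=\sigma^2I+I_D\otimes S,\qquad S=\tfrac12\sum_{z\text{ bright}}u(z\eta)u(z\eta)^H.$$
The vectors $u_j=(-1)^ju(2j\eta)$, for $-M/2<j\le M/2$, form an orthonormal basis, and
$$\langle u(\theta),u_j\rangle=\frac{\sin(M\theta/2)}{M\sin(\theta/2-j\eta)}.\tag{1}$$

Let $H=\{-1,0,1\}$. For $y\in\{-\frac12,\frac12,2,3\}$, define $w_y\in\mathbb R^H$ by
$$w_{y,j}=\frac1{M\sin((j-y)\eta)}.$$
These vectors extend continuously to $1/M\in[0,1/21]$, with value $1/(\pi(j-y))$ at zero. On this compact interval their entries are nonzero. So are all $2\times2$ minors of any two of them, by Cauchy's determinant formula and its trigonometric form. All bounds on these vectors below are therefore uniform in $M$.

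Let $\varphi$ be the normalized cross product of $w_{-1/2}$ and $w_{1/2}$, viewed as a vector in $\mathrm{span}\{u_j:j\in H\}$. Its three entries are bounded away from zero. Put $\Pi_0=I-\varphi\varphi^H$.

The bright depth responses are, up to sign, the $u_j$ with $j\notin H$ and the two vectors $u(\pm\eta)$. By (1), the $H$-components of the latter are $\mp w_{\pm1/2}$. Thus $S\varphi=0$. If $v\perp\varphi$, then $v_H\in\mathrm{span}\{w_{\pm1/2}\}$, and so
$$\|v_H\|\le C\Big(\|v_{H^c}\|+\sum_\pm|\langle v,u(\pm\eta)\rangle|\Big).$$
It follows that $S\succeq c\Pi_0$.

The quantity $\mathrm{tr}(B\Sigma B\Sigma)$ is increasing in $\Sigma\succeq0$. Each $M\times M$ block of $B\in\mathcal T$ is Toeplitz, and its Hermitian and skew-Hermitian parts contribute separately to the squared norms. It therefore suffices to prove that a Hermitian Toeplitz $M\times M$ matrix with $\|\Pi_0B\Pi_0\|_F\le1$ has $\|B\|_F\le C$.

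Such a $B$ is a real combination of matrices $u(\theta)u(\theta)^H$. By (1) and the subtraction formula for cotangents, there are numbers $G_j$ such that, in the basis $(u_j)$,
$$B_{jk}=\frac{G_j-G_k}{M\sin((j-k)\eta)},\qquad j\ne k.\tag{2}$$
This is the familiar Cauchy-like form of a Toeplitz matrix [14].

By assumption, $\sum_{j,k\notin H}B_{jk}^2\le1$. In particular, $G_2-G_3=O(1)$. For $k=2,3$, the assumption also gives $(B_{jk})_{j\in H}=\alpha_k\varphi+O(1)$ for some scalar $\alpha_k$. Hence, for $j\in H$,
$$G_j-G_2=\alpha_2\frac{\varphi_j}{w_{2,j}}+O(1)=\alpha_3\frac{\varphi_j}{w_{3,j}}+O(1).$$
The two vectors multiplying $\alpha_2$ and $\alpha_3$ are uniformly linearly independent. So $\alpha_2$, $\alpha_3$ and $G_j-G_2$ are $O(1)$. This bounds the off-diagonal entries indexed by $H\cup\{2\}$.

For $j\in H$ and $k\notin H\cup\{2\}$, formula (2) gives
$$B_{jk}=\frac{G_j-G_2}{M\sin((j-k)\eta)}+B_{2k}\frac{\sin((2-k)\eta)}{\sin((j-k)\eta)}.$$
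The first term is square-summable in $k$, uniformly in $M$. The ratio of sines is at most $4$ in absolute value. Thus the off-diagonal part of $B$ has norm $O(1)$.

It remains to bound $B_0=\mathrm{diag}(B_{jj})_{j\in H}$, for which we now know $\Pi_0B_0\Pi_0=O(1)$. If this compression vanishes, then $B_0=\varphi\psi^T+\psi\varphi^T$ for some $\psi\in\mathbb R^H$. Its off-diagonal entries give $\psi_j/\varphi_j+\psi_k/\varphi_k=0$ for all three pairs, so $\psi=0$. The compression is therefore injective on diagonal matrices, uniformly in $M$ by compactness. Hence $B_0=O(1)$. ∎

**Lemma 2.** *Let $B_1,\dots,B_d$ be an orthonormal basis of $\mathcal T$. In aperture coordinates, $\sum_jB_j^2$ is diagonal and has trace $d$. Its norm $\beta$ satisfies $1\le\beta\le C\sqrt N\log M$.*

*Proof.* The sum $\sum_jB_j^HB_j$ is the same for every orthonormal basis of the complex Toeplitz matrices. Using normalized single diagonals shows that it is diagonal, with entries
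$$\sum_{\omega'\in\Omega}\frac1{|\Omega\cap(\Omega+\omega-\omega')|}.$$
Each entry is at least one, and factors into a sum over frames and a sum over $D$. The first factor is at most $C\log M$.

For the second, center the disk at zero, put $R=N/2$, and fix $a\in D$. For $b\in D$, let $\delta=R-|a-b|/2$. The disk and its translate by $a-b$ share a disk of radius $\delta$, as well as the lattice point $a$. Hence
$$|D\cap(D+a-b)|\ge c\max(1,\delta)^2.$$
If $\delta\le j$, then $|b|\ge R-2j$ and $|a+b|^2\le8Rj$. For $1\le j\le2R$, at most $Cj\sqrt{Rj}$ points of $D$ satisfy these conditions. Summing over dyadic $j$ bounds the second factor by $C\sqrt R\sum_jj^{-1/2}\le C\sqrt N$. ∎

The next proof uses integration by parts in the manner of Malliavin calculus. We need two published inequalities.

- For i.i.d. positive semidefinite $d\times d$ matrices $W_i$ and $\theta>0$, the Ahlswede–Winter bound [15] is
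$$\Pr\Big(\lambda_{\min}\Big(\sum_{i=1}^kW_i\Big)\le a\Big)\le d\,e^{\theta a}\,\|\mathbb Ee^{-\theta W_1}\|^k.$$
- For a standard Gaussian vector $\xi$ and a Lipschitz vector field $Y$, put $\delta Y=\langle\xi,Y\rangle-\mathrm{div}\,Y$. Then $\delta$ is the adjoint of the gradient, and $\mathbb E(\delta Y)^2\le\mathbb E\|Y\|^2+\mathbb E\|\nabla Y\|_F^2$ [16, Sec. 1.3].

**Lemma 3.** *Let $r^\circ\le r\le1$, let $f_1,\dots,f_k$ be independent with law $\mathrm N(0,\Sigma_r)$, and put $Z=\Pi\sum_if_if_i^T$. For each $h\in\mathcal T$, the total variation distance between the laws of $Z$ and $Z+h$ is at most*
$$d\,e^{-ck/\beta}+C\|h\|_F/\sqrt k.$$

*Proof.* We may assume $k\ge\beta$, since otherwise the first term exceeds one when $c\le1$.

Write $f_i=\Sigma_r^{1/2}\xi_i$ and $\tilde B=\Sigma_r^{1/2}B\Sigma_r^{1/2}$. For $v\in V_{\mathbb R}^k$, define a linear map on $\mathcal T$ by
$$R(v)B=(\tilde Bv_1,\dots,\tilde Bv_k).$$
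Abbreviate $R=R(\xi)$. The derivative of $Z$ with respect to $\xi$ is $2R^*$. Since $\Sigma_r\preceq2I$, we have $\sum_j\tilde B_j^2\preceq4\beta I$. Consequently,
$$\|R(v)\|\le2\|v\|,\qquad\|R(v)\|_F^2\le4\beta\|v\|^2.$$

*Invertibility.* We have $R^*R=\sum_iW_i$, where $\langle B,W_iB\rangle=\|\tilde B\xi_i\|^2$. Lemma 1 gives $\gamma^2I\preceq\mathbb EW_1\preceq4I$. The Gaussian fourth-moment formula gives
$$\langle B,\mathbb EW_1^2B\rangle=\sum_j\mathbb E(\xi_1^T\tilde B_j\tilde B\xi_1)^2\le\sum_j\big[(\mathrm{tr}\,\tilde B_j\tilde B)^2+2\|\tilde B_j\tilde B\|_F^2\big]\le48\beta\|B\|_F^2.$$
Take $\theta=\gamma^2/(48\beta)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\|\mathbb Ee^{-\theta W_1}\|\le e^{-\theta\gamma^2/2}$. Thus the least singular value of $R$ satisfies
$$\Pr\big(s_{\min}(R)<\gamma\sqrt k/2\big)\le d\,e^{-k\gamma^4/(192\beta)}.$$

*A vector field that shifts $Z$.* Let $\chi$ equal zero for $s_{\min}(R)\le\gamma\sqrt k/4$, equal one for $s_{\min}(R)\ge\gamma\sqrt k/2$, and be linear in $s_{\min}(R)$ in between. Then $\|\nabla\chi\|\le C/\sqrt k$ almost everywhere. Where $\chi>0$, set
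$$B=(R^*R)^{-1}h,\qquad Y=\tfrac12RB.$$
The derivative of $Z$ along $Y$ is $h$. Moreover, $\|B\|_F\le C\|h\|_F/k$ and $\|Y\|\le C\|h\|_F/\sqrt k$.

Differentiating in a direction $v$, and using $R(v)^*Y=R(Y)^*v$, gives
$$\partial_vY=\tfrac12\big(I-R(R^*R)^{-1}R^*\big)R(v)B-R(R^*R)^{-1}R(Y)^*v.$$
The operator in the first parentheses is an orthogonal projection. Summing squares over an orthonormal basis of directions yields
$$\|\nabla Y\|_F^2\le Ck\|\tilde B\|_F^2+\frac{C\beta}{k}\|Y\|^2\le\frac{C\|h\|_F^2}{k}.$$
Therefore $\chi Y$ is Lipschitz and $\mathbb E\,\delta(\chi Y)^2\le C\|h\|_F^2/k$.

*Integration by parts.* For a smooth, compactly supported $\psi:\mathcal T\to[0,1]$,
$$\mathbb E\,\chi\,[\psi(Z+h)-\psi(Z)]=\int_0^1\mathbb E\big[\psi(Z+th)\,\delta(\chi Y)\big]\,dt.$$
The right side is at most $C\|h\|_F/\sqrt k$ in absolute value. Removing $\chi$ changes the left side by at most $\Pr(\chi<1)$. Taking the supremum over $\psi$ proves the lemma. ∎

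*Proof of Theorem 1(i).* Put $b=b_x$. Under $r_1$, the real data have the form $f_i+\sqrt\varepsilon\,\zeta_ib$. Here the $f_i$ have their law under $r_0$, and $\zeta\sim\mathrm N(0,I_{2L})$ is independent of them.

Condition on $\zeta$. Orthogonal mixing of the $2L$ vectors preserves both $\Gamma$ and the joint law of the $f_i$. We may therefore replace the data by $f_1+\tau b,f_2,\dots,f_{2L}$, where $\tau=\sqrt\varepsilon\|\zeta\|$. After conditioning also on $f_1$, the two laws of $\Pi\Gamma$ differ by the shift
$$h=\tau\,\Pi(f_1b^T+bf_1^T)+\tau^2\,\Pi(bb^T).$$

Since $|b(\omega)|^2=1/n$, Lemma 2 gives
$$\mathbb E\|\Pi(f_1b^T+bf_1^T)\|_F^2=4\sum_jb^TB_j\Sigma_{r_0}B_jb\le\frac{8d}{n}\le8.$$
Also $\mathbb E\tau^2=2L\varepsilon$ and $\|b\|\le1$. Hence $\mathbb E\|h\|_F\le4\sqrt{L\varepsilon}+2L\varepsilon$. Apply Lemma 3 with $k=2L-1$, average over the conditioning, and insert the bound on $\beta$. ∎

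*Proof of Theorem 1(ii).* Write $b_x=b'\otimes u_0/\sqrt2$, where $\|b'\|^2=|D|/(4N^2)$. Put $w=(b'/\|b'\|)\otimes\varphi$. Since $S\varphi=0$, the variables $|w^Hy_\ell|^2$ are independent exponentials. Their mean is $\sigma^2$ under $r_0$ and $\sigma^2(1+\rho)$ under $r_1$, where
$$\rho=\frac{\varepsilon|D|\varphi_0^2}{8N^2\sigma^2}\ge\frac{c\varepsilon}{\sigma^2}.$$
Put $a=\rho\sqrt L$. The squared Hellinger affinity of the two samples is
$$\Big(1+\frac{\rho^2}{4(1+\rho)}\Big)^{-L}\le\Big(1+\frac{a^2}{4(1+a)}\Big)^{-1}\le\frac4a.$$
Total variation is at least one minus the affinity, which gives the claim. ∎

## Appendix B: Proof of Theorem 2

The upper bound is a moment comparison, analogous to classical efficiency bounds for least squares [17]. Put $\Delta=\Sigma_{r_1}-\Sigma_{r_0}$. Applying Pinsker's inequality in both directions at $L=L_{\rm raw}$ gives
$$1\le L_{\rm raw}\,\mathrm{tr}(\Sigma_{r_0}^{-1}\Delta\Sigma_{r_1}^{-1}\Delta)\le L_{\rm raw}\sigma^{-4}\|\Delta\|_F^2.$$

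Now consider the statistic $\langle r_1-r_0,s\rangle=L^{-1}\sum_\ell y_\ell^H\Delta y_\ell$. Its two means differ by $\|\Delta\|_F^2$, and both variances are at most $4\|\Delta\|_F^2/L$. Thresholding at the midpoint and using Chebyshev's inequality gives
$$d_L^{\rm avg}\ge1-\frac{32}{L\|\Delta\|_F^2}.\tag{3}$$
Thus $L_{\rm avg}\le\lceil64\sigma^{-4}L_{\rm raw}\rceil\le65\sigma^{-4}L_{\rm raw}$.

For the lower bound, fix $N,M,\sigma$, take the scenes of Theorem 1(ii), and let $\varepsilon$ be small. Then $L_{\rm raw}\le C\sigma^4/\varepsilon^2$. Choose $L_0$, independent of $\varepsilon$, beyond which the exponential term in Theorem 1(i) is at most $1/8$. That theorem gives $d_L^{\rm avg}<1/2$ for $L_0\le L\le c/\varepsilon^2$. For each $L<L_0$, we have $d_L^{\rm avg}\le d_L^{\rm raw}\to0$ as $\varepsilon\to0$. Hence $L_{\rm avg}>c/\varepsilon^2$ for all sufficiently small $\varepsilon$. ∎

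## Appendix C: Proof of Theorem 3(i)

For a symmetric bilinear product on a finite-dimensional complex space $V$, write $f\cdot v=\sum_if_iv_i$ for $f,v\in V^k$. A *relation* of $f$ is a tuple $v$ with $f\cdot v=0$. It is *trivial* if $v=\Lambda f$ for a constant skew-symmetric matrix $\Lambda$.

**Definition 2 (Rigid tuple).** A linearly independent tuple $f\in V^k$ is *rigid* if:

- **(R1)** every relation of $f$ is trivial;
- **(R2)** $gV\subset f\cdot V^k$ implies $g\in\mathrm{span}\,f$.

Rigidity is a Zariski-open condition on the tuple and the product jointly. To see this, take a basis $h_1,\dots,h_m$ of $V$ and consider the linear system $gh_j=f\cdot v^{(j)}$, $1\le j\le m$. For independent $f$, it has the solutions $g=\alpha^Tf$ and $v^{(j)}=\alpha h_j+\Lambda_jf$. These form a space of dimension $k+m\binom k2$. Rigidity says that there are no other solutions, which is a maximal-rank condition.

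The following lemma is the tangential contact criterion of [13], which parallels the stress criterion for global rigidity [18]. We include its proof for our aperture.

**Lemma 4.** *Suppose $V=\mathbb C^\Omega$ has a rigid six-tuple for polynomial multiplication. For each $k\le6$, there is a nonempty Zariski-open set $\mathcal O\subset V^k$ such that any $f,g\in\mathcal O$ with $\Phi(f)=\Phi(g)$ satisfy $g=Of$ with $O^TO=I$.*

*Proof.* For $k<6$, the first $k$ entries of a rigid six-tuple are rigid. Indeed, (R1) follows by padding a relation with zeros. For (R2), an identity $gf_6=\sum_{i\le k}f_iv_i$ gives a relation $(v_1,\dots,v_k,0,\dots,0,-g)$. Its triviality forces $g\in\mathrm{span}(f_1,\dots,f_k)$.

Let $\mathcal Y$ be the Zariski closure of $\Phi(V^k)$. Let $\mathcal O$ consist of the rigid tuples that map to smooth points of $\mathcal Y$. By (R1), the derivative of $\Phi$ has its generic rank $\dim\mathcal Y$ on $\mathcal O$. So $f\cdot V^k$ is the tangent space to $\mathcal Y$ at $\Phi(f)$.

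If $\Phi(f)=\Phi(g)$, it follows that $f\cdot V^k=g\cdot V^k$. By (R2), $g=Of$ for some matrix $O$. Then $(O^TO-I)f$ is a relation of $f$. By (R1), the symmetric matrix $O^TO-I$ is skew-symmetric, hence zero. ∎

We construct a rigid tuple for a simpler product, using the standard method of degeneration by weights [19]. Put $E=\mathbb C^D$ and $K=M-1\ge20$. View $V$ as the polynomials in $t$ of degree at most $K$ with coefficients in $E$. Define the *local product*
$$(f\circ g)(e)=\sum_{a+b=e,\ |a-b|_\infty\le1}f(a)g(b),\qquad e\in D+D,$$
with ordinary multiplication in $t$.

Let $o(e)$ be the number of odd coordinates of $e$. The local product is the member $\tau=0$ of the polynomial family
$$\sum_{a+b=e}\tau^{|a-b|^2-o(e)}f(a)g(b).$$
Since $|a-b|^2=2|a|^2+2|b|^2-|e|^2$, every member with $\tau\ne0$ becomes ordinary multiplication after diagonal rescaling. By openness, it suffices to find a rigid six-tuple for $\circ$. Lemmas 5–7 use this product.

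A *block* is a $3\times3$ square $B$ of lattice points in $D$. The entries of $f\circ g$ on $B+B$ depend only on the restrictions of $f$ and $g$ to $B$.

**Lemma 5.** *A generic triple in $\mathbb C^B$ is rigid.*

*Proof.* Place the center of $B$ at zero. Let $m_i$ be the side midpoints and $k_i=m_i+m_{i+1}$ the corners, with indices modulo four. Take the three indicators of the center, of the set of midpoints, and of the set of corners.

Let a functional $\lambda$ on $\mathbb C^{B+B}$ annihilate their multiples. Multiplying by each point indicator shows that $\lambda$ vanishes at $0$, $m_i$, $k_i$, $2m_i$ and $2k_i$. The remaining conditions are
$$\lambda(m_i+k_i)=-\lambda(m_{i+1}+k_i)=\lambda(m_{i+1}+k_{i+1}).$$
So the annihilator has dimension one. The relation space has dimension $27-24=3$, proving (R1).

If a nonzero such $\lambda$ annihilates $g\circ\mathbb C^B$, then $g(m_i)=g(m_{i+1})$ and $g(k_i)=g(k_{i-1})$ for all $i$. This proves (R2). Openness gives the lemma. ∎

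We next check that blocks connect the pupil. Use coordinates centered on $D$. Every point $(a_1,a_2)\in D$ lies in a $3\times3$ square whose coordinates are bounded in absolute value by $\max(|a_i|,3/2)$. This square lies in $D$, because $((N-1)/2)^2+9/4\le N^2/4$. A block also stays in $D$ when shifted toward the center. Thus the blocks cover $D$ and are connected by unit shifts.

Since $N\ge15$, the pupil contains a translate of $\{0,\dots,10\}^2$. Let $c_1,c_2,c_3$ be its points $(3,3),(7,3),(3,7)$, and put $D'=D\setminus\{c_1,c_2,c_3\}$. The blocks centered at $\ell_\infty$-distance two from $c_\nu$ lie in $D'$ and form a connected ring. They cover all other points within distance three of $c_\nu$. Rerouting through these rings shows that the blocks in $D'$ cover $D'$ and are connected by unit shifts.

Choose $p,p'\in E^3$ and $\mu=(\mu_1,\dots,\mu_6)\in E^6$ generically, so that:

- on each block, $p$ and $p'$ are rigid, and $(p,\mu)$ and $(p',\mu)$ are bases;
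- each of $p,p'$ has rank three on any three points;
- the seven functions in $(p,p',\mu_1)$ are independent on the eight neighbors of each $c_\nu$.

Adjacent blocks share six points. Hence, if $p\cdot x=0$ on every block in $D'$, then $x=\Lambda p$ on $D'$ for a single skew-symmetric $\Lambda$. Likewise, a function that lies in $\mathrm{span}\,p$ on every such block does so on all of $D'$. The same statements hold for $p'$.

Define $P,Q\in E^6$ by $P=(p,0)$ and $Q=(0,p')$ on $D'$, and by
$$P(c_\nu)=(0,\mathbf e_\nu),\qquad Q(c_\nu)=(\mathbf e_\nu,0),$$
where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb C^3$. Each of $P,Q$ has independent entries. Put $\mathcal I=\{(P\cdot v,Q\cdot v):v\in E^6\}$.

**Lemma 6.** *(a) If $(h\circ\mu_j,h'\circ\mu_j)\in\mathcal I$ for all $j$, then $(h,h')=(\alpha^TP,\alpha^TQ)$ for some $\alpha\in\mathbb C^6$.*

*(b) If $v\in E^6$ and $P\cdot v=Q\cdot v=0$, then $v=0$.*

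*Proof.* In (a), rigidity and the basis property give $h\in\mathrm{span}\,p$ and $h'\in\mathrm{span}\,p'$ on each block in $D'$, hence on $D'$. After subtracting a pair $(\alpha^TP,\alpha^TQ)$, we may assume $h=h'=0$ on $D'$.

Let $v=(x,y)$ satisfy $P\cdot v=h\circ\mu_1$ and $Q\cdot v=h'\circ\mu_1$. Then $x=\Lambda p$ and $y=\Lambda'p'$ on $D'$, with $\Lambda,\Lambda'$ skew-symmetric. For a neighbor $b$ of $c_\nu$, the first equation at $c_\nu+b$ reads
$$p(b)^Tx(c_\nu)+\mathbf e_\nu^T\Lambda'p'(b)=h(c_\nu)\mu_1(b).$$
When $b$ is a diagonal neighbor, the other diagonal of the unit square contributes zero by skew-symmetry.

Independence on the eight neighbors gives $x(c_\nu)=0$, $\mathbf e_\nu^T\Lambda'=0$ and $h(c_\nu)=0$. The second equation similarly gives $y(c_\nu)=0$, $\mathbf e_\nu^T\Lambda=0$ and $h'(c_\nu)=0$. Thus $h=h'=0$ and $v=0$. This proves (a), and the case $h=h'=0$ proves (b). ∎

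**Lemma 7.** *There is a rigid six-tuple in $V$.*

*Proof.* Define
$$f^0=P+t^KQ,\qquad \phi_i=\sum_{j=1}^6t^{6(i-1)+j}\mu_j\ \ (i\le3),\qquad\phi_i=0\ \ (i\ge4).$$
We show that $f^\eta=f^0+\eta\phi$ is rigid for all small $\eta\ne0$. Let $T_0v=f^0\cdot v$ and $T_1v=\phi\cdot v$.

For $1\le j<K$, let $\pi_j$ extract the coefficients of $t^j$ and $t^{K+j}$. Then $\pi_j(T_0v)=(P\cdot v^{[j]},Q\cdot v^{[j]})\in\mathcal I$, where $v^{[j]}$ is the coefficient of $t^j$ in $v$. By Lemma 6(b), each $v\in\ker T_0$ has the form $v^{[0]}+t^Kv^{[K]}$. For such $v$,
$$\pi_{6(i-1)+j}(T_1v)=(v_i^{[0]}\circ\mu_j,\ v_i^{[K]}\circ\mu_j)\quad(i\le3,\ j\le6),\qquad\pi_{19}(T_1v)=0.\tag{4}$$

*Step 1: if $T_0v=0$ and $T_1v\in\mathrm{im}\,T_0$, then $v$ is trivial.* By (4) and Lemma 6(a), $v_1,v_2,v_3\in\mathrm{span}\,f^0$. Subtract a trivial relation so that $v_i=\sum_{j\le3}G_{ij}f_j^0$ for $i\le3$, with $G$ symmetric. On a block in $D'$, the constant coefficient of $T_0v=0$ is $p\cdot Gp=0$. Rigidity of $p$ gives $G=0$.

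Now $v=(0,y)$, and $p'\cdot y=0$ on every block in $D'$. So $y=(\Lambda_0+t^K\Lambda_1)p'$ on $D'$, with both matrices skew-symmetric. Subtracting a trivial relation among the last three entries makes $\Lambda_1=0$. The equation at $c_\nu+b$ becomes
$$t^Kp'(b)^Ty(c_\nu)+\mathbf e_\nu^T\Lambda_0p'(b)=0.$$
The constant terms give $\Lambda_0=0$, and then $y(c_\nu)=0$. Thus $v=0$.

*Step 2: (R1).* Decompose $V^6=\mathcal K\oplus\mathcal S\oplus\mathcal C$, where $\mathcal K$ is the space of trivial relations of $f^0$ and $\mathcal K\oplus\mathcal S=\ker T_0$. On $\mathcal S\oplus\mathcal C$, define
$$U_\eta(v,w)=T_1v+(T_0+\eta T_1)w.$$
Step 1 shows that $U_0$ is injective, so $U_\eta$ is injective for small $\eta$. For $\eta\ne0$, we have $U_\eta(v,w)=f^\eta\cdot(v/\eta+w)$. For small $\eta$, the trivial relations of $f^\eta$ still complement $\mathcal S\oplus\mathcal C$. Hence (R1) holds and $f^\eta\cdot V^6=\mathrm{im}\,U_\eta$.

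*Step 3: (R2).* Suppose (R2) fails along a sequence $\eta\to0$. Choose unit vectors $g_\eta\perp\mathrm{span}\,f^\eta$ with $g_\eta\circ V\subset\mathrm{im}\,U_\eta$. Since $U_0$ is injective, these image spaces converge to $\mathrm{im}\,U_0$. A subsequential limit is therefore a unit vector $g\perp\mathrm{span}\,f^0$ with $g\circ V\subset\mathrm{im}\,U_0$.

By (4), $\pi_{19}(\mathrm{im}\,U_0)\subset\mathcal I$. Apply this to $g\circ t^m\mu_j$ for $0\le m\le K$. Lemma 6(a) gives
$$\big(g^{[19-m]},g^{[K+19-m]}\big)=(\alpha_m^TP,\alpha_m^TQ),$$
where coefficients with index outside $[0,K]$ are zero. If $m\ne19$, one of the two indices is out of range, so $\alpha_m=0$. Thus $g^{[1]},\dots,g^{[K-1]}$ vanish. Taking $m=19$ gives $g=\alpha_{19}^Tf^0$, a contradiction. ∎

*Proof of Theorem 3(i).* Lemma 7 and the degeneration supply the hypothesis of Lemma 4. Take $k=2L\le6$. The open set $\mathcal O\cap V_{\mathbb R}^k$ has full Lebesgue measure, and on it $\Phi(f)$ determines $\Gamma$.

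This set is a countable union of compact sets. On the image of each, the map $\Phi(f)\mapsto\Gamma$ is continuous. So $\Gamma$ is almost everywhere a Borel function of $s$, and the factorization theorem gives sufficiency. To reproduce an estimator, sample the data from their conditional law given $s$, which does not depend on $r$, and apply the estimator to the sample. ∎

## Appendix D: Proof of Theorem 3(ii)

Products are again ordinary polynomial products. We construct a scene with exactly one dark mode whose noiseless four-look average still has a density on $\mathcal T$.

We use the following form of Gluck's theorem [20]. For a simple planar graph with generic vertex positions $\rho(a)\in\mathbb R^3$, the linear functionals $w\mapsto(\rho(a)-\rho(b))^T(w(a)-w(b))$, one for each edge $ab$, are independent.

**Lemma 8.** *A generic $p\in E^4$ satisfies $p\cdot E^4=\mathbb C^{D+D}$ and has a nontrivial relation.*

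*Proof.* A small generic perturbation $\nu(a)$ of the heights $|a|^2$ induces a triangulation of $\mathrm{conv}\,D$ that uses all its lattice points. Its triangles are unimodular. Each $e\in D+D$ is therefore uniquely twice a vertex or the sum of the endpoints of an edge. By convexity, that pair is the unique minimizer of $\nu(a)+\nu(b)$ over unordered pairs with $a+b=e$.

Scale input coordinate $a$ by $\tau^{\nu(a)}$, divide each output by its lowest power of $\tau$, and let $\tau\downarrow0$. The map $v\mapsto p\cdot v$ tends to the map with components $p(a)^Tv(a)$ at vertices and $p(a)^Tv(b)+p(b)^Tv(a)$ at edges.

Take $p(a)=(1,\rho(a))$. The first coordinate of $v(a)$ can produce any vertex values. The choice $v(a)=(-\rho(a)^Tw(a),w(a))$ gives zero vertex values and, by Gluck's theorem, arbitrary edge values. So the limiting map is onto. By openness, the original map is onto for generic $p$.

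The triangulation has at least four boundary vertices, and hence at most $3|D|-7$ edges. The relation space thus has dimension $4|D|-|D+D|\ge7$. The trivial relations have dimension six. ∎

Call the vectors $(e^{-i\pi a\cdot(x_1,x_2)/N})_{a\in D}\in E$ *pixel responses*. They span $E$. Fix an independent tuple $p$ as in Lemma 8.

**Lemma 9.** *There is a linear functional $\psi$ on $E$, with kernel spanned by pixel responses, such that $v\mapsto(\psi(v_i))_{i=1}^4$ maps the relations of $p$ onto $\mathbb C^4$.*

*Proof.* Let $v^*$ be a nontrivial relation. Since $p$ is independent and $v^*$ is not of the form $\Lambda p$, the quadratic form $F(\psi)=\sum_i\psi(p_i)\psi(v_i^*)$ is not identically zero.

Choose a basis of pixel responses, with dual basis $(\psi_j)$. If $F(\psi_j)\ne0$ for some $j$, take $\psi=\psi_j$. Otherwise $F$ has a nonzero mixed coefficient for some $j\ne k$. As a function of the pixel response $b$, the product $\psi_j(b)\psi_k(b)$ is a nonzero polynomial in $(e^{-i\pi x_1/N},e^{-i\pi x_2/N})$ of degree below $2N$ in each variable. So it is nonzero at some pixel. For that pixel, take
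$$\psi=\psi_k(b)\psi_j-\psi_j(b)\psi_k.$$
Its kernel is spanned by $b$ and the other $|D|-2$ basis vectors.

In either case $F(\psi)\ne0$. The trivial relations map onto the hyperplane $\{\alpha:\sum_i\psi(p_i)\alpha_i=0\}$, and $v^*$ maps outside it. ∎

*Proof of Theorem 3(ii).* Form $r_0$ from $r^\circ$ by also setting to one, in the plane $z=0$, a set of pixels whose responses span $\ker\psi$. Let $x$ be a voxel of that plane whose pixel response is outside $\ker\psi$.

Let $\Sigma_*=A\,\mathrm{diag}(r_0)A^H$. The bright depth responses of $r^\circ$ span $\varphi^\perp$, and $u_0\notin\varphi^\perp$. Hence the range of $\Sigma_*$ is the hyperplane
$$U=\ker(\psi\otimes\varphi^H),$$
and $b_x\notin U$.

Project one look onto the normal of $U$. The calculation for Theorem 1(ii) gives $d_1^{\rm raw}\to1$, since $\varepsilon/\sigma^2\to\infty$. By Theorem 3(i), $d_L^{\rm avg}=d_L^{\rm raw}\to1$ for $L\le3$.

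For $L\ge4$, consider the depth responses of the bright planes $z=1$ and $z=4$. Up to scale, they are
$$a_z(t)=\sum_{j=0}^{K}(e^{-i\pi z/M}t)^j.$$
The roots of $a_1$ satisfy $t^M=-1$, and those of $a_4$ satisfy $t^M=1$. So they are coprime of degree $K$. Their combinations with multipliers of degree at most $K$ therefore give every polynomial of degree at most $2K$. By Lemma 8, the tuple $f=(pa_1,pa_4)\in U^8$ satisfies $f\cdot V^8=\mathbb C^{\Omega+\Omega}$.

If $v,v'$ are relations of $p$, then $(v\otimes u_0,v'\otimes u_0)$ is a relation of $f$. By Lemma 9, adding such a relation moves any element of $V^8$ into $U^8$. Therefore $f\cdot U^8=\mathbb C^{\Omega+\Omega}$. This condition is Zariski open in $f\in U^8$. Since $U$ is spanned by vectors of $V_{\mathbb R}$, it holds for almost every real tuple in $U^8$.

For fixed $L\ge4$, write $\Pi\Gamma$ as a function of a standard Gaussian vector:
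$$\Psi_\Sigma(\xi)=\Pi\sum_{i=1}^{2L}\Sigma^{1/2}\xi_i\xi_i^T\Sigma^{1/2}.$$
We have shown that $\Psi_{\Sigma_*}$ has surjective derivative almost everywhere.

By Vitali's covering theorem, countably many disjoint closed balls cover almost all of the domain, such that on each ball $\Psi_{\Sigma_*}$ can be completed by linear coordinates to a map with derivative close to a fixed invertible matrix. As $\Sigma\to\Sigma_*$, the corresponding completions of $\Psi_\Sigma$ converge in $C^1$ and are eventually diffeomorphisms on the ball. Change of variables and Scheffé's lemma give total variation convergence of the images of the Gaussian measure restricted to that ball. Drop the added coordinates and sum over the balls. The law of $\Psi_\Sigma(\xi)$ then converges in total variation to that of $\Psi_{\Sigma_*}(\xi)$.

Both $\Sigma_{r_0}$ and $\Sigma_{r_1}$ tend to $\Sigma_*$. Hence $d_L^{\rm avg}\to0$ for each fixed $L\ge4$. Combining this with Theorem 1(i), for every fixed $L_1\ge4$ we obtain
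$$\limsup\ \max_{4\le L\le L_{\max}}d_L^{\rm avg}\le n\exp\Big(-\frac{cL_1}{\sqrt N\log M}\Big).$$
Letting $L_1\to\infty$ completes the proof. ∎
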